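\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,bm,cite}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiterX{\inner}[2]{\langle}{\rangle}{#1,#2}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}
\title{Order Optimality of Sign Averaging in Evolution Strategies under Multiplicative Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
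\maketitle

\begin{abstract}
Noise handling makes comparisons more reliable, but it consumes evaluations. We determine the best possible balance for evolution strategies, up to constant factors. The objective is smooth and strongly convex on $\R^D$ with minimum zero. The noise is multiplicative, and is either symmetric $\alpha$-stable or positive with finite Fisher information on the logarithmic scale. The strategy recombines at most $\mu$ of $\lambda$ isotropic Gaussian offspring, where $\mu\log(e\lambda/\mu)$ is at most a small multiple of $D$. We prove that every adaptive rule for resampling and weighting that does not inspect the offspring's coordinates needs $\Omega(D^3/\mu^2+D^2)$ evaluations per unit of logarithmic progress. Sign averaging with a fixed sample size attains this bound in a step-size adaptive strategy whose constants are tuned to the noise and the condition number. For $\sqrt D\le\mu\le D$, this strategy is order optimal on the sphere among all algorithms. Under stable noise and with $\lambda\le4\mu$, explicit averaging loses a factor of order $(D/\mu)^{(2-\alpha)/(\alpha-1)}$ if $\alpha>1$, and has at least exponential cost if $\alpha\le1$.
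\end{abstract}

\sloppy
\section{Introduction}

An evolution strategy (ES) minimizes a function on $\R^D$ by sampling $\lambda$ offspring around a mean vector and moving the mean to a weighted average of $\mu$ of them. The best-known example is CMA-ES~\cite{cma}. Its weights depend only on the ranking of the offspring, so it is invariant under strictly increasing transformations of the objective.

When a query returns a noisy value $f(x;\epsilon)$, this ranking has to be estimated. Many techniques exist for doing so~\cite{survey}. They include averaging $K$ evaluations (explicit averaging), adapting $K$~\cite{uh}, racing the offspring against each other~\cite{races}, softening the weights~\cite{depth}, and enlarging the population (implicit averaging).

Morinaga and Akimoto~\cite{MA} compared techniques by their order estimation probability (OEP), the probability of ordering two fixed points correctly. Under $\alpha$-stable noise, they showed that explicit averaging improves the OEP exactly when $\alpha>1$. They proposed \emph{sign averaging}, a majority vote over $K$ noisy comparisons, whose OEP tends to one for every $\alpha$ when the noise is symmetric. The OEP does not tell us how fast the resulting optimizer is, or whether a more elaborate technique could make it faster.

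The closest work on this question is that of Arnold and Beyer~\cite{AB01,AB02}. They derived large-dimension approximations of the progress on the sphere under Gaussian noise, and explained why recombination helps. Their formulas concern particular strategies with a fixed number of evaluations per offspring. Rigorous linear convergence has been shown for a $(1+1)$-ES whose step size is set from the unknown distance to the optimum~\cite{JAH}, and for noise that vanishes slightly faster than multiplicative noise~\cite{cauwet}. Lower bounds for isotropic search and for ESs cover the noiseless case~\cite{jag} and the dependence on the accuracy under additive noise~\cite{ACT}. Outside the ES framework, there are complexity bounds for noisy values~\cite{shamir} and for noisy comparisons~\cite{JNR,CT,CSX}. We are not aware of a bound for a given parent number $\mu$ that holds against all adaptive noise-handling rules, or of a matching convergence theorem.

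We therefore ask two questions. 1) How much progress per evaluation can any noise-handling technique give an ES? 2) How close do sign averaging and explicit averaging come to this limit?

We answer both for smooth, strongly convex functions with the multiplicative noise of Definition~\ref{def:problem}. Our contributions are the following.
\begin{itemize}
\item Section~\ref{sec:limit} bounds the progress of one generation under every adaptive resampling and weighting rule that does not inspect the coordinates of the offspring (Theorem~\ref{thm:limit}). The covariance matrix is arbitrary. It enters through an effective dimension $d$, and we require $\mu\log(e\lambda/\mu)\le c_0d$.
\item Section~\ref{sec:sign} gives a comparison-based, step-size adaptive ES with sign averaging. With suitably tuned constants, it converges linearly and spends $O(D^3/\mu^2+D^2)$ evaluations per unit of logarithmic progress, for $1\le\mu\le D$ (Theorem~\ref{thm:conv}). No moment of the noise is needed.
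\item Section~\ref{sec:cost} shows that this cost is optimal among isotropic ESs when $\mu$ is at most a small multiple of $D$. It also determines the loss caused by explicit averaging under symmetric stable noise when $\lambda\le4\mu$ (Theorem~\ref{thm:cost}). On the sphere, no algorithm improves on the term $D^2$ (Theorem~\ref{thm:all}).
\end{itemize}

\section{Noise-Handling Analysis}\label{sec:limit}

In this section, $c$, $c_0$, and $C$ are positive absolute constants. Throughout the paper, $c$ and $C$ may change from line to line.

\subsection{Hellinger Distance}

Heavy-tailed noise may have no variance, so we measure noise by how well it hides a change of the query point. For distributions $P$ and $Q$, let
\[
H^2(P,Q)=1-\int\!\sqrt{dP\,dQ}=\frac12\int\big(\sqrt{dP}-\sqrt{dQ}\big)^2 .
\]
The \emph{transcript} of a sampling rule consists of its private randomness and its observations. The next inequality is known in essence~\cite{jayram,foster}. Appendix~\ref{app:chain} gives a short proof of the form that we use.

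\begin{lemma}[Adaptive sampling]\label{lem:chain}
Run the same almost surely terminating rule in two environments. Let $P_j$ and $Q_j$ be the two conditional laws of its $j$-th observation given the past, and let $N$ be the number of observations. Then the laws $\bm P,\bm Q$ of the transcript satisfy
\[
H^2(\bm P,\bm Q)\le10\,\E_{\bm Q}\sum_{j\le N}H^2(P_j,Q_j).
\]
\end{lemma}

\subsection{Problem Statement}

Every query draws fresh, independent noise. We write $P_x$ for the law of $f(x;\epsilon)$, and use the parametrization $\bm S(\alpha,\beta,\gamma,\delta)$ of stable laws from~\cite{MA,nolan}.

\begin{definition}[Multiplicative problem]\label{def:problem}
Let $h:\R^D\to\R$ be $\ell$-strongly convex with an $L$-Lipschitz gradient and minimum $h(x^*)=0$. Put $\chi=L/\ell$. A multiplicative problem is $f(x;\epsilon)=h(x)\epsilon$ with one of the following types of noise.
\begin{itemize}
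\item[(S)] $\epsilon\sim\bm S(\alpha,0,\gamma,1)$ with $\alpha\in(0,2]$. We put $J=2+\Gamma(1+2/\alpha)/(2\gamma^2)$.
\item[(P)] $\epsilon>0$, and $\log\epsilon$ has an absolutely continuous density $p$ with $J=\int (p')^2/p<\infty$.
\end{itemize}
\end{definition}

Type (S) contains Gaussian and Cauchy noise. Type (P) contains skewed laws, such as the log-normal and L\'evy laws. The lower bound uses only the following consequence of Definition~\ref{def:problem}.

\begin{assumption}[Bounded information]\label{asm:info}
There is $I>0$ such that, for all $x,y\ne x^*$,
\[
H^2(P_x,P_y)\le\frac I8\cdot\frac{\norm{x-y}^2}{\norm{x-x^*}\norm{y-x^*}} .
\]
\end{assumption}

We verify it in Appendix~\ref{app:info}.

\begin{proposition}[Sufficient condition for Assumption~\ref{asm:info}]\label{prop:info}
In a multiplicative problem, the laws of $a\epsilon$ and $a'\epsilon$ satisfy $H^2\le(J/8)\log^2(a/a')$ for all $a,a'>0$. Assumption~\ref{asm:info} holds with $I=4\chi J$.
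\end{proposition}

\begin{definition}[Generation]\label{def:gen}
Fix a mean $m\ne x^*$, a positive definite matrix $\Sigma$, and integers $1\le\mu\le\lambda$. Draw independent $y_i\sim\mathcal N(0,\Sigma)$ and let $x_i=m+y_i$ for $i=1,\dots,\lambda$.

A \emph{noise-handling rule} repeatedly chooses an index $i$ and receives an evaluation of $x_i$. For every position of the offspring, it stops after an almost surely finite number $n$ of evaluations. It then returns weights $w\in\R^\lambda$ with at most $\mu$ nonzero entries, such that either $\sum_iw_i=1$ or $w=0$. The latter choice is a \emph{rejection}. The new mean is
\[
m'=m+\sum_iw_iy_i .
\]
The rule may be randomized, and may depend on $m$, $\Sigma$, $x^*$, and the family $(P_x)$. It learns about the $y_i$ only through the evaluations.
\end{definition}

Explicit averaging, sample medians, races, and sign averaging with the weighting scheme of~\cite{MA} are all rules in this sense. If tied offspring share their weights, one can take $\mu=\lambda$. A rule may use the values themselves, and weights may be negative. Evaluations of $m$ or of older points can be simulated by the rule and are not charged.

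\subsection{Progress per Evaluation}

Let $\sigma^2$ be the largest eigenvalue of $\Sigma$. The \emph{effective dimension} is $d=\tr\Sigma/\sigma^2$. It equals $D$ for isotropic mutation, and is at least $D$ divided by the condition number of $\Sigma$.

We bound the progress of a generation by a sum of one term per offspring, of the form
\[
\varphi_\theta(v,t)=vt-\frac{v^2}{10}-\frac{\theta\abs v}{10}.
\]
Here $t$ is the hidden quality of the offspring, $v$ is its rescaled weight, and $\theta=\sigma d/\mu$. Longer mutations are easier to tell apart, and the information in one evaluation can grow like $\theta^2$. However, they pay off only when $\abs t>\theta/10$. The following lemma, proved in Appendix~\ref{app:one}, shows that the rarity of such offspring cancels the gain in information.

\begin{lemma}[Value of one offspring]\label{lem:one}
Let $\nu$ be the standard normal measure restricted, without normalization, to a symmetric interval containing $[-1,1]$. Suppose that $H^2(\bm P_t,\bm Q)\le\tau(1+t^2)$ on this interval. Then, for every bounded statistic $v$ and every $\theta\ge0$,
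\[
\int\E_{\bm P_t}[\varphi_\theta(v,t)]\,\nu(dt)\le\frac{C\tau}{1+\theta^2}.
\]
\end{lemma}

This leads to our main lower bound. See Appendix~\ref{app:limit} for the proof.

\begin{theorem}[Limit of noise handling]\label{thm:limit}
Let Assumption~\ref{asm:info} hold, and let $\mu\log(e\lambda/\mu)\le c_0d$. Define the progress $G=\log(\norm{m-x^*}/\norm{m'-x^*})$. Every noise-handling rule satisfies
\begin{equation}\label{eq:limit}
\E[G]\le CI\min\Big\{\frac{\mu^2}{d^3},\frac1{d^2}\Big\}\E[n]+e^{-cd}.
\end{equation}
If the rule never rejects, then also
\begin{equation}\label{eq:threshold}
\E[n]\le\frac{c_0d^2}{I\mu}\quad\Longrightarrow\quad\E[G]\le e^{-cd}.
\end{equation}
\end{theorem}

Three consequences are worth noting.
\begin{itemize}
\item Neither $\sigma$ nor $\lambda$ appears in \eqref{eq:limit}. No step-size rule escapes the bound, and neither does screening many offspring cheaply, within the permitted range of $\lambda$.
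\item Without rejection, a generation that spends less than about $d^2/(I\mu)$ evaluations achieves essentially nothing.
\item The theorem applies to each generation of CMA-ES, conditionally on the past. Suppose that $I$ and the condition number of $\Sigma$ stay bounded. With the default population size $O(\log D)$, every rule then needs $\Omega(D^3/\log^2D)$ evaluations per unit of progress.
\end{itemize}

\section{Sign Averaging}\label{sec:sign}

We now show that a majority vote with a fixed sample size reaches this limit.

\subsection{Problem Statement}

Let $h$ be as in Definition~\ref{def:problem}. For points $x,y$ that are not both $x^*$, define the relative gap
\[
g(x,y)=\frac{h(x)-h(y)}{h(x)+h(y)} .
\]

\begin{definition}[Resolution]\label{def:res}
A randomized comparison $S(x,y)\in\{-1,1\}$ has \emph{resolution} $k\ge1$, with constants $b_1,b_2>0$, if $\E[S(x,y)]$ always has the sign of $g=g(x,y)$ and
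\[
b_1\min\{1,k\abs g\}\le\abs{\E[S(x,y)]}\le b_2\min\{1,k\abs g\}.
\]
\end{definition}

For $g\ne0$, the OEP of $S$ is $(1+\abs{\E[S]})/2$. A \emph{single comparison} is the sign of $f(x;\epsilon)-f(y;\epsilon')$, with ties broken by a fair coin. Sign averaging returns the majority of $K$ independent single comparisons, where $K$ is odd.

\begin{assumption}[Informative comparisons]\label{asm:sign}
The single comparison has resolution $1$.
\end{assumption}

The two kinds of averaging increase the resolution at different speeds, as shown in Appendix~\ref{app:res}.

\begin{proposition}[Resolution of averaging]\label{prop:res}
Every multiplicative problem satisfies Assumption~\ref{asm:sign}. Under that assumption, sign averaging has resolution $\sqrt K$. For noise of type (S) with $\alpha>1$, comparing two averages of $K$ evaluations has resolution $K^{1-1/\alpha}$. The constants do not depend on $K$ or $D$.
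\end{proposition}

Below, $b_1$ and $b_2$ are constants that are valid both for the single comparison and for the comparison $S$ in use.

\subsection{Linear Convergence}

Algorithm~\ref{alg} draws $\mu$ pairs of offspring and averages their winners. Its step size is proportional to a length $R$ that tracks the distance to the optimum. A probe with a constant number of comparisons decides whether $R$ is too large. Put
\[
\kappa=\min\Big\{\frac\mu D,\frac1{\sqrt D}\Big\},\qquad
\eta=\frac{\kappa^2D}{\mu}=\min\Big\{\frac\mu D,\frac1\mu\Big\}.
\]

\begin{algorithm}[t]
\caption{One iteration from the state $(m,R)$}\label{alg}
\begin{algorithmic}[1]
\State Draw a uniform unit vector $u$.
\State Let $\bar s$ be the average of $K_0$ single comparisons of the pair $(m+Ru,m)$.
\If{$\bar s>b_1/4$} \Comment{shrink}
\State $R\gets R/(1+c_R\eta)$
\Else \Comment{move}
\State Let $\sigma=c_\sigma\kappa R$.
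\State Draw $2\mu$ independent points $m+\sigma z$ with standard normal $z$, and pair them.
\State In each pair $(x,x')$, keep $x$ if $S(x,x')=-1$, and keep $x'$ otherwise.
\State $m\gets$ the average of the $\mu$ points kept
\State $R\gets R(1+c_R\eta)$
\EndIf
\end{algorithmic}
\end{algorithm}

The next lemma describes one move. Its proof is in Appendix~\ref{app:move}.

\begin{lemma}[One move]\label{lem:move}
Scale $h$ so that $L=1$, and let $1\le\mu\le D$. There are $A\ge1$ and $c_*,C>0$, depending only on $\chi,b_1,b_2$, with the following property. If $S$ has resolution $k\in[AD/\mu,3AD/\mu]$, then a move from $m\ne x^*$ satisfies
\begin{align}
\E[h(m')]&\le h(m)+C\sigma^2D/\mu&&\text{for all }\sigma,\label{eq:always}\\
\E[h(m')]&\le h(m)-2\sigma^2D/\mu&&\text{if }\sigma\le c_*\kappa\sqrt{h(m)}.\label{eq:good}
\end{align}
\end{lemma}

To handle the adaptation of $R$, Appendix~\ref{app:conv} uses a potential that penalizes a wrong step size. This follows an idea from the noiseless analysis of Akimoto, Auger, and Glasmachers~\cite{AAG}.

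\begin{theorem}[Linear convergence]\label{thm:conv}
Let $h$ be as in Definition~\ref{def:problem}, let Assumption~\ref{asm:sign} hold, and let $\mu$ and $S$ be as in Lemma~\ref{lem:move}. There are parameters $c_\sigma,c_R,K_0$ and constants $c,C>0$, depending only on $\chi,b_1,b_2$, such that for all $m_0\ne x^*$, $R_0>0$, and $t\ge0$,
\[
\E\norm{m_t-x^*}\le C\Big(R_0+\frac{\norm{m_0-x^*}^2}{R_0}\Big)e^{-c\eta t}.
\]
\end{theorem}

An iteration uses at most $2\mu K+2K_0$ evaluations. One unit of logarithmic progress therefore costs
\begin{equation}\label{eq:upper}
O(\mu K/\eta)=O\big(K\max\{D,\mu^2\}\big)
\end{equation}
evaluations. By Proposition~\ref{prop:res}, sign averaging reaches the required resolution with $K=\Theta(D^2/\mu^2)$. Explicit averaging under noise (S) with $\alpha>1$ reaches it with $K=\Theta((D/\mu)^{\alpha/(\alpha-1)})$. In both cases, $K$ stays fixed during the run.

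\section{Optimal Cost}\label{sec:cost}

\subsection{Among Evolution Strategies}

An \emph{isotropic $\mu$-parent ES} is a sequence of iterations, each of which uses at least one evaluation. An iteration either leaves the mean unchanged or performs a generation. In a generation, $\Sigma$ is a multiple of the identity and $\mu\log(e\lambda/\mu)\le c_0D$. The step size, $\lambda$, and the noise-handling rule may depend arbitrarily on the past.

Let $T_t$ be the number of evaluations in the first $t$ iterations. The \emph{cost} of the ES is the reciprocal of
\[
\limsup_{t\to\infty}\frac{\E\log(\norm{m_0-x^*}/\norm{m_t-x^*})}{\E[T_t]},
\]
and is infinite if this quantity is not positive.

The ES \emph{uses explicit averaging} if each generation evaluates every offspring $K$ times and chooses weights with sum one from the $\lambda$ averages. The number $K$ may be adapted between generations. Evaluations used only to control the step size are unrestricted. Appendix~\ref{app:cost} derives the following result from Theorems~\ref{thm:limit} and~\ref{thm:conv}.

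\begin{theorem}[Optimal cost]\label{thm:cost}
Consider a multiplicative problem, and let $1\le\mu\le c_1D$. The constant $c_1>0$ and all constants below depend only on $\chi$ and the law of $\epsilon$.
\begin{enumerate}
\item The infimum of the cost over all isotropic $\mu$-parent ESs is
\[
\Theta\big(D^3/\mu^2+D^2\big).
\]
Algorithm~\ref{alg} with sign averaging attains this order.
\item For noise (S) with $1<\alpha\le2$, the infimum over those that use explicit averaging and $\lambda\le4\mu$ is
\[
\Theta\Big(\big(D^3/\mu^2+D^2\big)(D/\mu)^{\frac{2-\alpha}{\alpha-1}}\Big).
\]
\item For noise (S) with $\alpha\le1$, each of those that use explicit averaging and $\lambda\le4\mu$ has cost at least $e^{cD}$.
\end{enumerate}
\end{theorem}

In this setting, sequential tests, adaptive weights, and full knowledge of the noise can together improve on sign averaging by at most a constant factor. The theorem also gives explicit averaging a second threshold. The threshold $\alpha=1$ of~\cite{MA} separates polynomial from exponential cost. For $\mu=o(D)$, however, the cost is of optimal order only at $\alpha=2$. With $\alpha=3/2$ and constant $\mu$, for example, explicit averaging costs $\Theta(D^4)$ and sign averaging costs $\Theta(D^3)$.

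\subsection{Among All Algorithms}

The term $D^2$ cannot be removed by leaving the ES framework. The following is a multiplicative counterpart of Shamir's bound for additive noise~\cite{shamir}. The proof, in Appendix~\ref{app:all}, applies Assouad's method at every scale.

\begin{theorem}[Unrestricted lower bound]\label{thm:all}
There are absolute constants $c,C>0$ with the following property. Consider a multiplicative problem with $h(x)=\norm{x-x^*}^2$. Let $J_+=\max\{J,1\}$, $D^2\ge CJ_+$, and $0<\rho\le1/40$. Suppose that an algorithm does not know $x^*$, and that for every $\norm{x^*}\le1$ it returns a point within distance $\rho$ of $x^*$ with probability at least $1/2$. Then, for some such $x^*$, its expected number of evaluations is at least $cD^2\log(1/\rho)/J_+$.
\end{theorem}

By Theorem~\ref{thm:conv} and Markov's inequality, Algorithm~\ref{alg} with sign averaging matches this bound for every fixed noise law whenever $\sqrt D\le\mu\le D$. By Theorem~\ref{thm:cost}, no isotropic $\mu$-parent ES with $\mu=o(\sqrt D)$ has cost $O(D^2)$.

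\section{Discussion}

\subsection{Relation to Progress-Rate Formulas}

On the sphere with Gaussian noise, the formula of Arnold and Beyer~\cite{AB01} approximates $D\,\E[G]$ by
\[
\frac{c_{\mu/\mu,\lambda}\,\sigma^*}{\sqrt{1+(\sigma_\epsilon^*/\sigma^*)^2}}-\frac{(\sigma^*)^2}{2\mu}.
\]
Here $c_{\mu/\mu,\lambda}$ is the selection intensity, $\sigma^*=\sigma D/\norm{m-x^*}$, and $\sigma_\epsilon^*$ is proportional to $D/\sqrt K$. Taking $\lambda$, $\sigma^*$, and $\sigma_\epsilon^*$ of order $\mu$ suggests the cost $D^3/\mu^2$. This scaling can thus be anticipated from their work for Gaussian noise and fixed resampling. Our results show that no adaptive rule improves on it, and that an implementable strategy attains it in finite dimension without moment assumptions.

\subsection{Invariance and Scope}

Assumption~\ref{asm:info}, Assumption~\ref{asm:sign}, and Algorithm~\ref{alg} with sign averaging are unaffected by a strictly increasing transformation of the noisy values. Hence Theorem~\ref{thm:limit}, the convergence of sign averaging, and part 1 of Theorem~\ref{thm:cost} hold for all such transformations of multiplicative problems. The lower bounds allow the use of values, so restricting an ES to comparisons loses only a constant factor here.

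Definition~\ref{def:gen} excludes surrogate models that use the coordinates of the offspring, mirrored sampling, and rescaled mutations~\cite{beyer}. Of our lower bounds, only Theorem~\ref{thm:all} applies to these methods.

\section{Conclusion}

We determined the optimal cost of noise handling for isotropic ESs on multiplicative problems, for parent numbers up to a small multiple of $D$. Sign averaging attains it throughout this range. With about $\sqrt D$ parents, it is also order optimal among all algorithms on the sphere. Under symmetric stable noise, with $\lambda\le4\mu$ and $\mu=o(D)$, explicit averaging is order optimal only in the Gaussian case.

Several questions remain. We have not optimized the constants, so the lower bounds describe large dimensions. The parameters of Algorithm~\ref{alg} require bounds on $\chi$, $b_1$, and $b_2$. We have not treated additive noise. Finally, Theorem~\ref{thm:limit} weakens when the covariance matrix has a small effective dimension, and we do not know whether CMA-ES can exploit this.

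\appendix[Proofs]

\subsection{Proof of Lemma~\ref{lem:chain}}\label{app:chain}
\begin{proof}
Work under $\bm Q$. Let $M_j$ be the square root of the likelihood ratio of the first $\min\{j,N\}$ observations, using the absolutely continuous part of $\bm P$. Put $h_j=H^2(P_j,Q_j)\ind{j\le N}$. Given the past, $M_j$ has expectation $(1-h_j)M_{j-1}$, and $M_j^2$ is a supermartingale. All stopped versions of $M$ are therefore bounded in $L^2$, which justifies optional stopping.

Let $N'$ be the smaller of $N$ and the first $j$ with $M_j\ge2$. Then
\[
\Delta:=1-\E[M_{N'}]=\E\sum_{j\le N'}h_jM_{j-1}\le2\,\E\sum_jh_j .
\]
Since $\E[M_{N'}^2]\le1$, we have $\E(M_{N'}-1)^2\le2\Delta$. As $y\le2(y-1)^2$ for $y\ge2$, it follows that $\E[M_{N'};N'<N]\le4\Delta$. Hence
\[
H^2(\bm P,\bm Q)=1-\E[M_N]\le1-\E[M_{N'};N'=N]\le5\Delta .\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:info}}\label{app:info}
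\begin{proof}
Suppose that a family of densities has Fisher information $J$ in a real parameter. Their square roots then move in $L^2$ at speed $\sqrt J/2$. A parameter change $\Delta$ thus gives $H^2\le J\Delta^2/8$. With the parameter $\log a$, this proves the first claim for (P).

For (S), write $\epsilon=1+\sqrt WZ$, where $Z$ is standard normal and $W>0$ is independent of $Z$ with $\E[e^{-uW}]=\exp(-(2\gamma^2u)^{\alpha/2})$~\cite{nolan}. Integration over $u>0$ gives $\E[1/W]=\Gamma(1+2/\alpha)/(2\gamma^2)$. Given $W$, the family $\mathcal N(a,a^2W)$ has Fisher information $2+1/W$ in $\log a$. The first claim follows from the joint convexity of $H^2$.

Finally, $u=\sqrt h$ is $\sqrt{L/2}$-Lipschitz, and $u(x)\ge\sqrt{\ell/2}\,\norm{x-x^*}$. The inequality $\log^2(a/a')\le(a-a')^2/(aa')$ gives
\[
\log^2\frac{h(x)}{h(y)}\le4\frac{(u(x)-u(y))^2}{u(x)u(y)}
\le\frac{4\chi\norm{x-y}^2}{\norm{x-x^*}\norm{y-x^*}}.\qedhere
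\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:one}}\label{app:one}
\begin{proof}
For $k>0$ and $\varphi<k$, define $\Psi_k(\varphi)=k\varphi/(k-\varphi)$. Completing the square gives
\[
\varphi p\le\Psi_k(\varphi)q+k(\sqrt p-\sqrt q)^2\qquad(p,q\ge0).
\]
Integration yields the standard variational inequality
\[
\E_{\bm P}[\varphi]\le\E_{\bm Q}[\Psi_k(\varphi)]+2kH^2(\bm P,\bm Q).
\]
It therefore suffices to find $k(t)>0$ with $\varphi_\theta(v,t)\le k(t)/2$ such that
\begin{align}
\int\Psi_{k(t)}(\varphi_\theta(v,t))\,\nu(dt)&\le0\quad\text{for all }v\in\R,\label{eq:k1}\\
\int k(t)(1+t^2)\,\nu(dt)&\le C/(1+\theta^2).\label{eq:k2}
\end{align}
The function $\Psi_k$ is increasing. For $\varphi\le k/2$, it is at most $\varphi+2\varphi^2/k$ and at most $2\max\{\varphi,0\}$. We also have $\varphi_\theta\le\varphi_0\le5t^2/2$ and $\nu([-1,1])>1/2$. Let $\theta_0\ge20$ be a sufficiently large absolute constant.

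\emph{Case $\theta\le\theta_0$.} Take $k(t)=200(1+t^2)$, which satisfies \eqref{eq:k2}. It suffices to check \eqref{eq:k1} for $\varphi_0$.

If $\abs v\le20$, then $\varphi_0^2\le v^2(\abs t+2)^2\le5v^2(1+t^2)$. Hence $\Psi_k(\varphi_0)\le vt-v^2/20$, whose integral is nonpositive by symmetry.

If $\abs v>20$, then on $[-1,1]$ we have $\varphi_0\le-20$ and $\Psi_k(\varphi_0)\le-10$. Elsewhere, $\Psi_k(\varphi_0)\le5t^2$. The integral is at most $-5+5=0$.

\emph{Case $\theta>\theta_0$.} Take $k(t)=\theta^{-2}$ for $\abs t\le\theta/20$, and $k(t)=5t^2$ otherwise. The Gaussian tail bound gives \eqref{eq:k2}. Put $\bar v=\min\{\abs v,1\}$.

For $\abs t\le\theta/20$, we have $\varphi_\theta\le-\abs v$, and so
\[
\Psi_k(\varphi_\theta)\le-\tfrac12\min\{\abs v,\theta^{-2}\}\le-\bar v/(2\theta^2).
\]
For the other $t$, we have $\Psi_k(\varphi_\theta)\le\min\{2\abs{vt},5t^2\}\le5t^2\bar v$. The integral in \eqref{eq:k1} is thus at most
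\[
\bar v\Big(-\frac1{4\theta^2}+5\int_{\abs t>\theta/20}t^2\,\nu(dt)\Big),
\]
which is nonpositive if $\theta_0$ is large enough.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}\label{app:limit}
\begin{proof}
By translation and scaling, assume $x^*=0$ and $\norm m=1$. We may assume $\E[n]<\infty$. Put $\Lambda=\mu\log(e\lambda/\mu)$. Then $1\le\mu\le\Lambda\le c_0d$ and $\binom\lambda\mu\le e^\Lambda$. In particular, $d$ is large when $c_0$ is small.

Let $\varsigma^2=m^{\mathrm T}\Sigma m\le\sigma^2$, and define
\[
t_i=-\inner m{y_i}/\varsigma,\qquad b=\Sigma m/\varsigma,\qquad y_i'=y_i+t_ib .
\]
The $t_i$ are independent standard normal variables. Each $y_i'$ is orthogonal to $m$ and independent of $t_i$, and $\norm b\le\sigma$. Let $Y$ be the matrix with columns $y_i$. Below, $\mathcal S$ ranges over the index sets of size $\mu$, and $T=\max_{\mathcal S}\norm{(t_i)_{i\in\mathcal S}}$.

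\emph{Step 1: A typical event.} Let $\mathcal G$ be the event that $T\le\sqrt d/8$ and that $\norm{Yw}^2\ge\sigma^2d\norm w^2/2$ for all $w$ with at most $\mu$ nonzero entries.

For a fixed unit vector $w$, we have $Yw\sim\mathcal N(0,\Sigma)$. By Bernstein's inequality, $\abs{\norm{Yw}^2-\sigma^2d}\le\sigma^2d/4$ except with probability $2e^{-c'd}$, where $c'>0$ is absolute. Apply this to a $1/4$-net of the unit vectors supported on $\mathcal S$, which can be chosen of size at most $9^\mu$. The bound then extends to all these vectors with $\sigma^2d/2$ in place of $\sigma^2d/4$~\cite{vershynin}.

Gaussian concentration gives $\norm{(t_i)_{i\in\mathcal S}}\le\sqrt\mu+\sqrt d/10\le\sqrt d/8$ except with probability $e^{-d/200}$. Taking $c'\le1/200$ and a union bound, we obtain
\begin{equation}\label{eq:bad}
\Pr[\mathcal G^c]\le3e^{4\Lambda-c'd}.
\end{equation}

\emph{Step 2: Splitting the progress.} Let $w$ be the weights returned by the rule. Put
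\begin{gather*}
a=\varsigma\inner wt,\qquad q=\sigma^2d\norm w^2/2,\qquad B=1+q,\\
v=\varsigma d\,w/B,\qquad\Pi=2dq/B,\qquad\theta=\sigma d/\mu .
\end{gather*}
On $\mathcal G$, we have $\norm{m'}^2\ge B-2a$ and $a^2\le q/32$. In particular, $\abs{2a/B}\le1/2$. We use $\log B\ge q/B$, and $\log(1+y)\ge y-y^2$ for $\abs y\le1/2$. They give
\[
G\le\frac aB+\frac{2a^2}{B^2}-\frac q{2B}\le\frac aB-\frac{7q}{16B},
\]
that is, $dG\le\inner vt-7\Pi/32$.

Always, $\norm v^2\le\Pi\le2d$. If $w\ne0$, then $\norm w\ge1/\sqrt\mu$, because $w$ has at most $\mu$ nonzero entries and they sum to one. Hence $\sum_i\abs{w_i}\le\sqrt\mu\norm w\le\mu\norm w^2$, and so $\theta\sum_i\abs{v_i}\le\Pi$. The last inequality also holds if $w=0$.

Define $\mathcal G_i=\{\abs{t_i}\le\sqrt d/8,\ \norm{y_i'}\ge\sigma\sqrt d/2\}$. Since $\norm{y_i'}\ge\norm{y_i}-\sigma\abs{t_i}$, we have $\mathcal G\subset\mathcal G_i$. Thus, on $\mathcal G$,
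\begin{equation}\label{eq:split}
dG\le X:=\sum_i\varphi_\theta(v_i,t_i)\mathbf 1_{\mathcal G_i}-\frac3{160}\Pi .
\end{equation}

\emph{Step 3: The exceptional event.} Always, $\abs X\le\sqrt{2d}\,T+2d$. To bound $G$, project the columns of $Y$ onto $m^\perp$. Let $\varrho$ be the smallest singular value among all submatrices with $\mu$ of these columns. Since $\abs a\le\sigma T\norm w$,
\[
\norm{m'}^2\ge(1-a)^2+\frac{\varrho^2a^2}{\sigma^2T^2}\ge\Big(1+\frac{\sigma^2T^2}{\varrho^2}\Big)^{-1}.
\]
Therefore $G\le T+\sigma/\varrho$. Clearly, $\E[T^2]\le\mu e^\Lambda$.

For a fixed $\mathcal S$, the trace of the inverse Gram matrix of the projected columns is $\sum_{j\in\mathcal S}\norm{\xi_j}^{-2}$. Here $\xi_j$ is the component of $y_j$ orthogonal to $m$ and to the other $y_i$, $i\in\mathcal S$. Given those $y_i$, the vector $\xi_j$ is centered Gaussian. The eigenvalues $l_r$ of its covariance are at most $\sigma^2$, and their sum is at least $\sigma^2(d-\mu)$. By concavity of the logarithm, the conditional expectation of $\norm{\xi_j}^{-2}$ is
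\begin{align*}
\int_0^\infty\prod_r(1+2ul_r)^{-1/2}\,du
&\le\int_0^\infty(1+2u\sigma^2)^{-\frac{d-\mu}2}du\\
&=\frac1{\sigma^2(d-\mu-2)} .
\end{align*}
Summing over $j$ and $\mathcal S$ gives $\E[\sigma^2/\varrho^2]\le e^\Lambda$.

By the Cauchy--Schwarz inequality, the expectation of $G-X/d$ on $\mathcal G^c$ is at most $C(\mu e^\Lambda\Pr[\mathcal G^c])^{1/2}$. For small $c_0$, \eqref{eq:bad} and \eqref{eq:split} now give
\begin{equation}\label{eq:GX}
\E[G]\le\E[X]/d+e^{-cd}.
\end{equation}

\emph{Step 4: Information about one offspring.} Fix $i$, and let $n_i$ be the number of evaluations of $x_i$. Condition on $\mathcal Z=(y_i',(y_j)_{j\ne i})$, and suppose that $\norm{y_i'}\ge\sigma\sqrt d/2$. If $t_i=t$, the offspring is $x(t)=m+y_i'-tb$.

For $\abs t\le\sqrt d/8$, we have $\norm{tb}\le\norm{m+y_i'}/4$. Hence
\[
\norm{x(t)}^2\ge\tfrac9{16}(1+\sigma^2d/4)\ge\tfrac18\max\{1,\sigma^2d\}.
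\]
Put $s^2=\min\{\sigma^2,1/d\}$. On this interval, Assumption~\ref{asm:info} gives $H^2(P_{x(t)},P_{x(t')})\le Is^2(t-t')^2$.

Let $\bm P_t$ be the law of the transcript given $\mathcal Z$ and $t_i=t$. Since $\Pr[\abs{t_i}\le1]>1/2$, there is $t_0\in[-1,1]$ with $\E_{\bm P_{t_0}}[n_i]\le2\E[n_i\mid\mathcal Z]$. The rule is the same for all $t$, and only the evaluations of $x_i$ depend on $t$. Lemma~\ref{lem:chain} therefore gives
\[
H^2(\bm P_t,\bm P_{t_0})\le40Is^2\,\E[n_i\mid\mathcal Z]\,(1+t^2).
\]
The variable $v_i$ is a bounded statistic of the transcript. We apply Lemma~\ref{lem:one}, average over $\mathcal Z$, and sum over $i$. The result is
\begin{equation}\label{eq:EX}
\E[X]\le\frac{CIs^2}{1+\theta^2}\E[n]-\frac3{160}\E[\Pi].
\end{equation}

\emph{Step 5: Conclusion.} We have $s^2/(1+\theta^2)\le\min\{\mu^2/d^2,1/d\}$. Together with \eqref{eq:GX} and \eqref{eq:EX}, this proves \eqref{eq:limit}.

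If the rule never rejects, then $q\ge\sigma^2d/(2\mu)$, and so $\Pi\ge d\min\{1,q\}\ge d^2s^2/(2\mu)$. The right-hand side of \eqref{eq:EX} is then nonpositive whenever $\E[n]\le c_0d^2/(I\mu)$ and $c_0$ is small. This proves \eqref{eq:threshold}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:res}}\label{app:res}
\begin{proof}
Write $\asymp$ for equality up to constant factors. By antisymmetry, assume $g=g(x,y)\ge0$.

For (S), let $\phi_\alpha$ be the distribution function of $\bm S(\alpha,0,1,0)$. As in~\cite{MA}, stability shows that the sign of the difference of two $K$-averages has expectation
\[
2\phi_\alpha\Big(\frac{K^{1-1/\alpha}(h(x)-h(y))}{\gamma\,(h(x)^\alpha+h(y)^\alpha)^{1/\alpha}}\Big)-1 .
\]
The argument is $\asymp K^{1-1/\alpha}g$. The stable density is bounded, continuous, and positive at zero, so $2\phi_\alpha(u)-1\asymp\min\{1,u\}$ for $u\ge0$. This proves the claim on explicit averaging. Taking $K=1$ proves Assumption~\ref{asm:sign} for every $\alpha$.

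For (P), the single comparison has expectation
\[
\Pr\big[\abs{\log\epsilon-\log\epsilon'}\le\log(h(x)/h(y))\big].
\]
We have $\sup p\le\int\abs{p'}\le\sqrt J$. Thus $\log\epsilon-\log\epsilon'$ has a bounded continuous density, with value $\int p^2>0$ at zero. Since $g=\tanh(\frac12\log(h(x)/h(y)))$, the probability is $\asymp g$.

Finally, the majority of an odd number $K$ of independent signs with mean $b\ge0$ has mean
\[
\frac K{2^{K-1}}\binom{K-1}{(K-1)/2}\int_0^b(1-u^2)^{(K-1)/2}\,du .
\]
This follows by differentiating the binomial tail. The prefactor is $\asymp\sqrt K$. The integrand is at most $1$, and is at least $1/2$ for $u\le1/\sqrt K$. As the mean cannot exceed $1$, it is $\asymp\min\{1,\sqrt Kb\}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:move}}\label{app:move}
\begin{proof}
Assume $x^*=0$. Write $h_0=h(m)$ and $y=\sigma/\sqrt{h_0}$, and let $\norm\cdot_2$ denote the $L^2$ norm of a random variable. We use
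\[
\frac{\norm x^2}{2\chi}\le h(x)\le\frac{\norm x^2}2,\qquad
\frac{2h_0}\chi\le\norm{\nabla h(m)}^2\le2h_0 .
\]

For a pair $x=m+\sigma z$, $x'=m+\sigma z'$, the winning direction is $\hat z=(z+z')/2-S(z-z')/2$. It equals $z$ or $z'$. Hence $\E\norm{\hat z}^2\le2D$, and $\E\inner{\hat z}{e}^2\le2$ for every unit vector $e$. The average of $\mu$ independent copies thus has second moment at most $2D/\mu+2\le4D/\mu$.

Put $B=\E[S\mid x,x']$ and $U=\sigma\inner{\nabla h(m)}{z-z'}$. Smoothness gives
\begin{equation}\label{eq:descent}
\E[h(m')]\le h_0-\tfrac12\E[BU]+2\sigma^2D/\mu .
\end{equation}
The variable $U$ is centered normal. Its standard deviation $s_U$ lies between $2h_0y/\sqrt\chi$ and $2h_0y$.

We first bound $B$. Let $u=\sqrt{h(x)}$, $u'=\sqrt{h(x')}$, and $\bar u=\E[u]$. Jensen's inequality gives $\bar u\ge\norm m/\sqrt{2\chi}\ge\sqrt{h_0/\chi}$. The Gaussian Poincar\'e inequality gives $\Var u\le\sigma^2/2$. Moreover,
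\begin{equation}\label{eq:gap}
\abs{g(x,x')}\le\min\Big\{1,\frac{2\abs{u-u'}}{u+u'}\Big\}.
\end{equation}
This is at most $4\abs{u-u'}/\bar u$ if $u\ge\bar u/2$, and at most $2\abs{u-\bar u}/\bar u$ otherwise. Hence $\norm{g(x,x')}_2\le6\sqrt\chi\,y$, and
\begin{equation}\label{eq:B}
\norm B_2\le C\min\{1,ky\}.
\end{equation}
It follows that $\abs{\E[BU]}\le Ck\sigma^2$. Once $A$ is fixed below, this proves \eqref{eq:always}.

Now let $y\le c_2/\sqrt D$, where $c_2>0$ is small. Put $\Delta=h(x)-h(x')$ and $V=\Delta-U$. The function $z\mapsto h(m+\sigma z)-\sigma\inner{\nabla h(m)}z$ has gradient of norm at most $\sigma^2\norm z$. By the Poincar\'e inequality,
\[
\norm V_2\le\sigma^2\sqrt{2D}\le\sqrt2\,c_2h_0y .
\]

Also, $\E[h(x)+h(x')]\le2h_0+\sigma^2D\le3h_0$. For small $c_2$, each of the events $\abs V>s_U/4$ and $h(x)+h(x')>24h_0$ has probability at most $1/8$. The event $\abs U\ge s_U/2$ has probability at least $0.6$. With probability at least $1/4$, we therefore have both $\abs\Delta\ge s_U/4$ and $\abs{g(x,x')}\ge y/(48\sqrt\chi)$.

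Since $B$ and $\Delta$ have the same sign, $\E[B\Delta]\ge4c_3h_0y\min\{1,ky\}$, where $c_3\in(0,1]$ does not depend on $c_2$. We subtract $\norm B_2\norm V_2$, use \eqref{eq:B}, and decrease $c_2$ if necessary. This yields
\[
\E[BU]\ge2c_3h_0y\min\{1,ky\}.
\]
Take $A=4/c_3$ and $c_*=\min\{c_2,1/A\}$. If $y\le c_*\kappa$, then $\min\{1,ky\}\ge AyD/\mu$. Thus $\frac12\E[BU]\ge4\sigma^2D/\mu$, and \eqref{eq:descent} gives \eqref{eq:good}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}\label{app:conv}
\begin{proof}
Assume $x^*=0$. Scaling $h$ does not change $g$, so assume $L=1$. Almost surely, no mean equals $0$. For a state $(m,R)$, put $\zeta=R/\sqrt{h(m)}$. Let $\zeta_-=b_1/(12b_2)$ and $\zeta_+=5\chi$.

\emph{The probe.} If $\zeta\le\zeta_-$, then \eqref{eq:gap} gives $\abs{g(m+Ru,m)}\le\sqrt2\,\zeta$. Hence $\E[\bar s\mid u]\le b_1/8$. If $\zeta\ge\zeta_+$, then strong convexity gives
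\[
h(m+Ru)\ge h(m)\big(1-\sqrt2\,\zeta+\zeta^2/(2\chi)\big)\ge3h(m).
\]
Hence $\E[\bar s\mid u]\ge b_1/2$.

Call a shrink \emph{correct} if $\zeta\ge\zeta_-$, and a move \emph{correct} if $\zeta\le\zeta_+$. By Hoeffding's inequality, the decision is incorrect with probability at most $p_0=\exp(-K_0b_1^2/128)$ in every state.

\emph{The potential.} Set
\[
a=4/\zeta_-^2,\qquad c_\sigma=c_*/\zeta_+,\qquad c_R=\min\{1,c_\sigma^2/(2a)\}.
\]
Let $F=1+c_R\eta\le2$ and $W=h(m)/R+aR$. Note that $\sigma^2D/\mu=c_\sigma^2\eta R^2$.

After a shrink, $W'=Fh(m)/R+aR/F\le FW$. If the shrink is correct, then $aR\ge4h(m)/R$. In this case,
\[
W'-W=c_R\eta\Big(\frac{h(m)}R-\frac{aR}F\Big)\le-\frac{c_R\eta}5W .
\]

The offspring are independent of the probe, so Lemma~\ref{lem:move} applies conditionally on a move. By \eqref{eq:always}, every move satisfies $\E[W']\le(1+C_1\eta)W$, where $C_1\ge1$ does not depend on $K_0$. If the move is correct, then \eqref{eq:good} holds. Since $a(F^2-1)\le3ac_R\eta\le2c_\sigma^2\eta$, we get
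\begin{align*}
\E[W']&\le\frac{h(m)-2c_\sigma^2\eta R^2}{FR}+aFR\\
&\le\frac WF\le\Big(1-\frac{c_R\eta}2\Big)W .
\end{align*}

Choose $K_0$ so that $p_0\le c_R/(20C_1)$. Averaging over the decision gives $\E[W']\le(1-c_R\eta/10)W$ in every state. Finally,
\[
W\ge2\sqrt{ah(m)}\ge\sqrt{2a/\chi}\,\norm m ,
\]
and $W_0\le\norm{m_0}^2/(2R_0)+aR_0$. Iterating the contraction proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cost}}\label{app:cost}
\begin{proof}
For small $c_1$, Algorithm~\ref{alg} is an isotropic $\mu$-parent ES with $\lambda=2\mu$. By Theorem~\ref{thm:conv} and Jensen's inequality, its expected logarithmic progress after $t$ iterations is at least $c\eta t-O(1)$. Equation \eqref{eq:upper} and the values of $K$ that follow it give both upper bounds, because $\frac\alpha{\alpha-1}=2+\frac{2-\alpha}{\alpha-1}$.

Put $M=D^3/\mu^2+D^2$. Apply \eqref{eq:limit} with $d=D$ to each generation, conditionally on the past, and sum. Each iteration uses at least one evaluation, and $e^{-cD}\le C/M$. The expected progress is therefore at most $C\,\E[T_t]/M$. This proves part 1.

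Under noise (S), an average of $K$ evaluations is one evaluation with scale $\gamma K^{1/\alpha-1}$. By Proposition~\ref{prop:info}, this averaged oracle satisfies Assumption~\ref{asm:info} with $I_K\le C(1+K^{2-2/\alpha})$. A generation with explicit averaging queries it $\lambda\le4\mu$ times and never rejects.

If $I_K\mu\lambda\le c_0D^2$, then \eqref{eq:threshold} bounds its expected progress by $e^{-cD}$. Otherwise, for small $c_1$,
\[
K^{2-2/\alpha}\ge c'(D/\mu)^2>1
\]
with a constant $c'>0$. This is impossible if $\alpha\le1$, which proves part 3.

If $\alpha>1$, it implies $K\ge c(D/\mu)^{\alpha/(\alpha-1)}$. The generation uses $\lambda K$ evaluations of $f$. By \eqref{eq:limit}, its expected progress per evaluation is at most
\[
\frac{CK^{1-2/\alpha}}M+e^{-cD}\le\frac CM\Big(\frac\mu D\Big)^{\frac{2-\alpha}{\alpha-1}} .
\]
The right-hand side also bounds $e^{-cD}$, so it covers both cases. Summing over the generations proves part 2.
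\end{proof}

\subsection{Proof of Theorem~\ref{thm:all}}\label{app:all}
\begin{proof}
Let $j_*=\lfloor\log_2(1/(20\rho))\rfloor\ge1$. Draw
\[
x^*=D^{-1/2}\sum_{j=1}^{j_*}2^{-j}\xi_j,
\]
where the $\xi_j$ are independent and uniform on $\{-1,1\}^D$. Then $\norm{x^*}\le1$. Let $N$ be the number of evaluations, and assume $\E[N]<\infty$. Let $r_l$ be the distance from the $l$-th query to $x^*$. Append the output as one more query.

Fix $j$ and put $\delta=2^{-j}$. For a query at distance $r$, let $u=\max\{r^2,\delta^2/400\}$. Let $\psi(u)$ decrease linearly in $\log u$ from $\pi/2$ at $\delta^2/400$ to $0$ at $\delta^2/100$, and vanish beyond. We modify the oracle so that it halts the run with probability $\sin^2\psi(u)$, and otherwise answers as before. Let $\bm P_\xi$ be the law of the modified transcript.

\emph{The transcript reveals much of $\xi_j$.} Since $\rho\le\delta/20$, the run is halted with probability at least $1/2$. A halting query lies within $\delta/10$ of $x^*$. Subtract from it the contribution of the other $\xi_{j'}$, and take coordinatewise signs. This recovers all but at most $D/100$ entries of $\xi_j$. If the run is not halted, guess at random. The expected fraction of errors is at most $0.255$.

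Let $\xi^i$ be $\xi$ with the $i$-th entry of $\xi_j$ flipped. The error probability in that entry is at least $(1-\E\,\mathrm{TV}(\bm P_\xi,\bm P_{\xi^i}))/2$, where TV is the total variation distance. Since $\mathrm{TV}^2\le2H^2$, we obtain
\begin{equation}\label{eq:assouad}
\E\sum_{i=1}^DH^2(\bm P_\xi,\bm P_{\xi^i})\ge D/10 .
\end{equation}

\emph{One query reveals little.} For a query $x$, let $u$ and $u_i$ be the values under $\xi$ and $\xi^i$. The squared Hellinger distance between the modified answers is
\[
1-\cos(\psi(u)-\psi(u_i))+\cos\psi(u)\cos\psi(u_i)\,H_i^2,
\]
where $H_i^2$ refers to the original answers. The last term vanishes unless both distances exceed $\delta/20$. By Proposition~\ref{prop:info}, the whole expression is at most $CJ_+(u-u_i)^2/(uu_i)$.

The flip moves $x^*$ by $2\delta/\sqrt D$. Hence $\sqrt{u_i}\ge\sqrt u/41$ and
\[
\abs{u-u_i}\le4\delta\abs{x_i-x_i^*}/\sqrt D+4\delta^2/D .
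\]
The sum of the squared Hellinger distances over $i$ is therefore at most $CJ_+\delta^2/(Du)$.

\emph{Summing over queries and scales.} The modified run can be coupled to be an initial part of the original run. All its queries except the last have $r_l>\delta/20$, and the last has $\delta^2/u\le400$. Lemma~\ref{lem:chain} and \eqref{eq:assouad} give
\[
400+\E\sum_{l\le N}\frac{4^{-j}}{r_l^2}\ind{2^{-j}<20r_l}\ge\frac{cD^2}{J_+}.
\]
The term $400$ is absorbed because $D^2\ge CJ_+$. For each $l$, the summands add up to at most $1600/3$ over all $j$. Summing over $j\le j_*$ yields $\E[N]\ge cj_*D^2/J_+$. Some value of $x^*$ attains at least this average, and $j_*\ge c\log(1/\rho)$.
\end{proof}

\end{document}
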